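\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,geometry,hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[teo]{Remark}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm i}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\sri}{sri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title[Line Search without Uniform Continuity]{Forward-Backward-Half-Forward Splitting with Line Search without Uniform Continuity}
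\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47H05, 47J25, 65K15, 90C25}

\begin{document}

\begin{abstract}
The four operator splitting method with line search of Brice\~no-Arias and Rold\'an, which contains Tseng's method, is known to converge weakly if its step-sizes stay away from zero or if the continuous operator is uniformly continuous on weakly compact sets. We determine what happens under continuity alone. Under a standard qualification condition on the projection set, the iterates converge weakly to a solution unless the step-sizes are square summable and not summable. When that set contains the domain, a restarted average of the same iterates always converges weakly to a solution. The iterates themselves always converge when the method is run on a product space reformulation. The exception is sharp: every square summable, nonsummable sequence of trial steps is produced by the line search in a nonconvergent run, and Tseng's method can fail for an everywhere defined monotone operator of class $C^\infty$.

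\bigskip
\noindent\textbf{Keywords.} {\it Line Search, Monotone Operator Theory, Proximal Point Algorithm, Splitting Algorithms, Weak Convergence.}
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the inclusion $0\in Ax+B_1x+B_2x+B_3x$, to be solved in a closed convex subset $X$ of a real Hilbert space $\HH$. Here $A$ is maximally monotone, $B_1$ is cocoercive, $B_2$ is monotone and Lipschitzian, and $B_3$ is merely continuous. Such an operator $B_3$ arises, for instance, from the Lagrangian of a convex program with nonlinear constraints.

Tseng \cite{Tseng} treats the case $B_1=B_2=0$ by a forward-backward-forward iteration with backtracking. Brice\~no-Arias and Davis \cite{BD} incorporate $B_1$, and Brice\~no-Arias and Rold\'an \cite{BR} incorporate $B_2$, keeping both out of the line search. The main result of the latter paper, \cite[Theorem~3.4]{BR}, gives weak convergence under one of the following hypotheses:
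\begin{enumerate}[label=(\roman*)]
\item\label{old1} the step-sizes $\gamma_n$ returned by the line search satisfy $\liminf\gamma_n>0$;
\item\label{old2} $B_3$ is uniformly continuous on the weakly compact subsets of $\overline{\mathrm{conv}}(\dom A\cup X)$.
\end{enumerate}
The first is a hypothesis on the output of the algorithm. In infinite dimension, the second does not follow even from $C^\infty$ smoothness. The same pair of hypotheses appears in the recent forward-reflected-backward method of \cite[Theorem~4.5]{MR} and in the primal-dual method of \cite{ABGR}. Uniform continuity is also assumed for the forward-backward line searches in \cite{BN,Salzo}. The line search in \cite{MT} is analyzed in finite dimension, and that in \cite{JE} needs finite dimension or a strengthened form of continuity.

We study the algorithm of \cite{BR}, with the same line search and parameters, assuming neither \ref{old1} nor \ref{old2}. Our results are the following.
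\begin{itemize}
\item If $\dom A\subset X$, for instance if $X=\HH$, a restarted average of the iterates always converges weakly to a solution (Theorem~\ref{t:main}). Computing it needs no further operator evaluations.
\item If $\dom A\subset X$ or $0\in\sri(\dom A-X)$, the line search cannot stall: summable step-sizes force strong convergence to a solution. The iterates converge weakly to a solution whenever $(\gamma_n)\notin\ell^2\setminus\ell^1$, and in all cases if the sum of the operators is a subdifferential (Theorem~\ref{t:main}).
\item For arbitrary $X$, if $B_3$ is continuous on a closed convex set containing $\dom A$, the iterates of the same algorithm on a product space reformulation always converge weakly to a solution (Theorem~\ref{t:prod}).
\item Hypotheses \ref{old1} and \ref{old2} cannot simply be deleted from \cite[Theorem~3.4]{BR}, even if $A=B_1=B_2=0$, $X=\HH$, and $B_3$ is of class $C^\infty$. The exceptional class $\ell^2\setminus\ell^1$ is exact, and the conditions on $X$ in the first two items cannot be omitted (Theorem~\ref{t:counter}).
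\end{itemize}

The interpretation of Tseng's method as an inexact proximal point method is due to Solodov and Svaiter \cite{SS}. For the exact proximal point method, Br\'ezis and Lions \cite{BL} prove weak convergence if $\sum\gamma_n^2=+\infty$, or if $\sum\gamma_n=+\infty$ and the operator is demipositive in the sense of Bruck \cite{Bruck}. Our averaging argument follows Passty \cite{Passty}, and the transfer of asymptotic properties through almost-orbits is classical \cite{AP,PS}. These tools become applicable here through Lemma~\ref{l:shadow}, which compares the iterates with exact proximal sequences although the errors are only square summable. The coupling used in Theorem~\ref{t:prod} is related to the auxiliary variables used to stabilize saddle point flows \cite{HL}.

Section~\ref{s:2} collects notation and known facts. The convergence theorems are proved in Section~\ref{s:3} and applied to constrained optimization in Section~\ref{s:4}. Section~\ref{s:5} contains the counterexamples.

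\section{Preliminaries}\label{s:2}

Our notation is that of \cite{BC}. In particular, $\weak$ denotes weak convergence and $J_M=(\id+M)^{-1}$. The projection onto a nonempty closed convex set $C$ is $P_C$, and its normal cone operator is $N_C$. For $D\subset\HH$, we write $0\in\sri D$ if $\bigcup_{\lambda>0}\lambda D$ is a closed linear subspace. An operator $F$ is $\beta$-cocoercive if $\scal{Fx-Fy}{x-y}\ge\beta\|Fx-Fy\|^2$ for all $x$ and $y$.

Let $M$ and $M'$ be maximally monotone. We use the following facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} $\gra M$ is sequentially closed in the weak-strong and strong-weak topologies \cite[Proposition~20.38]{BC}.
\item\label{F2} If $0\in\sri(\dom M-\dom M')$, then $M+M'$ is maximally monotone \cite[Theorem~25.3]{BC}.
\item\label{F3} $J_{\gamma M}z\to P_{\overline{\dom}M}z$ as $\gamma\downarrow0$ \cite[Theorem~23.48]{BC}.
\item\label{F4} If $F$ is monotone and continuous on a nonempty closed convex set $C$, then $F+N_C$ is maximally monotone \cite[Theorem~3]{Rock}.
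\item\label{F5} Let $Z\neq\varnothing$. If $(\|z_n-z\|)$ converges for every $z\in Z$ and all weak sequential cluster points of $(z_n)$ are in $Z$, then $(z_n)$ converges weakly to a point in $Z$ \cite[Lemma~2.47]{BC}.
\end{enumerate}

Following \cite{Bruck}, $M$ is \emph{demipositive} at $z^*\in\zer M$ if $p\in\zer M$ whenever there is a bounded sequence $(y_j,v_j)$ in $\gra M$ with $y_j\weak p$ and $\scal{v_j}{y_j-z^*}\to0$. Strongly monotone operators and subdifferentials of functions in $\Gamma_0(\HH)$ are demipositive at each of their zeros.

\begin{lem}\label{l:seq}
Let $\gamma_k>0$ and $a_k\ge0$ satisfy $\sum\gamma_k=+\infty$ and $\sum\gamma_ka_k<+\infty$. Then there are indices $k(n)\ge n$ such that $a_{k(n)}\to0$ and $\sum_{n\le k<k(n)}\gamma_k\to0$.
\end{lem}

\begin{proof}
Set $\delta_n=(2^{-n}+\sum_{k\ge n}\gamma_ka_k)^{1/2}$, and let $k(n)$ be the first $k\ge n$ with $a_k\le\delta_n$. Then $\delta_n\sum_{n\le k<k(n)}\gamma_k\le\delta_n^2$ and $\delta_n\to0$.
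\end{proof}

\section{Main Results}\label{s:3}

The following problem contains \cite[Problem~3.1]{BR}. As in \cite{ABGR}, the operator $B_3$ itself need not be maximally monotone.

\begin{pro}\label{p:1}
Let $X\subset\HH$ be nonempty, closed, and convex. Let $A\colon\HH\to2^\HH$ be maximally monotone, let $B_1\colon\HH\to\HH$ be $\beta$-cocoercive with $\beta>0$, and let $B_2\colon\HH\to\HH$ be monotone and $L$-Lipschitzian with $L\ge0$. Let $B_3\colon\dom A\cup X\to\HH$ be continuous and such that $A+B_3$ is maximally monotone. Set
\[
B=B_1+B_2+B_3,\qquad T=A+B,\qquad Z=X\cap\zer T.
\]
Assuming $Z\ne\varnothing$, find a point in $Z$.
\end{pro}

By \ref{F4} and \ref{F2}, $T$ is maximally monotone, and $\dom T=\dom A$.

\begin{algo}[\cite{BR}]\label{a:1}
In Problem~\ref{p:1}, suppose that
\begin{equation}\label{e:H}
\text{for every }z\in X\setminus\overline{\dom}A,\quad B_3|_{\dom A}\text{ is bounded near }P_{\overline{\dom}A}z.
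\end{equation}
Let $\bar\gamma>0$ and $\sigma,\theta\in\left]0,1\right[$ satisfy
\[
\chi:=\frac{\bar\gamma}{2\beta}+(L\bar\gamma+\theta)^2<1,
\]
and set $\Gamma=\{\bar\gamma\sigma^j\mid j\in\N\}$. Given $z_0\in X$, write $x_n(\gamma)=J_{\gamma A}(z_n-\gamma Bz_n)$ and iterate
\[
(\forall n\in\N)\quad
\left\lfloor
\begin{array}{l}
x_n=x_n(\gamma_n)\\
z_{n+1}=P_X\big(x_n+\gamma_n(B_2+B_3)z_n-\gamma_n(B_2+B_3)x_n\big),
\end{array}\right.
\]
where $\gamma_n$ is the largest $\gamma\in\Gamma$ such that
\begin{equation}\label{e:test}
\gamma\|B_3z_n-B_3x_n(\gamma)\|\le\theta\|z_n-x_n(\gamma)\|.
\end{equation}
\end{algo}

The parameters of \cite[Theorem~3.4]{BR} satisfy $\chi<1$, with $\bar\gamma=\rho\sigma$ in the notation used there. Condition \eqref{e:H} comes from \cite[Proposition~3.3]{ABGR} and serves only to terminate the line search. It follows from each of the three domain conditions in \cite[Theorem~3.4]{BR}. It is automatic if $X\subset\dom A$, if $\dom A\subset X$, or if $\dom A$ is closed. Requiring $z_0\in X$ is no restriction, since $z_1\in X$ in any case.

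We use the notation
\begin{gather*}
d_n=\|z_n-x_n\|,\qquad r_n=\frac{d_n}{\gamma_n},\qquad \Delta_n=\sum_{k\ge n}d_k^2,\\
g_n=\frac{z_n-x_n}{\gamma_n}-(B_2+B_3)z_n+(B_2+B_3)x_n,\qquad u_n=g_n+B_1x_n-B_1z_n,\\
a_n(y)=\scal{g_n}{x_n-y}+\frac{d_n^2}{4\beta}.
\end{gather*}
The first lemma gathers the basic properties of the iterates. Its first three items are essentially contained in \cite{Tseng,BD,BR}.

\begin{lem}\label{l:basic}
The following hold for Algorithm~\ref{a:1}.
\begin{enumerate}
\item\label{b1} Every $\gamma_n$ is well defined. The point $\tilde x_n=x_n(\gamma_n/\sigma)$ satisfies
\begin{equation}\label{e:rej}
\|z_n-\tilde x_n\|\le\frac{d_n}{\sigma}\quad\text{and}\quad
r_n\le\max\Big\{\frac{d_n}{\bar\gamma},\frac{\|B_3z_n-B_3\tilde x_n\|}{\theta\sigma}\Big\}.
\end{equation}
\item\label{b2} $z_{n+1}=P_X(z_n-\gamma_ng_n)$, $u_n\in Tx_n$, $\|g_n\|\le2r_n$, and $\|u_n\|\le4r_n$. Moreover,
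\begin{align}
(\forall(y,v)\in\gra T)\quad&a_n(y)\ge\scal{v}{x_n-y},\label{e:enl}\\
(\forall y\in X)\quad&\|z_{n+1}-y\|^2\le\|z_n-y\|^2-2\gamma_na_n(y)-(1-\chi)d_n^2.\label{e:fejer}
\end{align}
\item\label{b3} $\Delta_0<+\infty$, and $(\|z_n-z\|)$ is nonincreasing for every $z\in Z$. If a subsequence satisfies $z_{k_j}\weak q$ and $r_{k_j}\to0$, then $q\in Z$.
\item\label{b4} If $(z_n)$ has a strong cluster point, then $\liminf r_n=0$ and $(z_n)$ converges strongly to a point in $Z$.
\item\label{b5} If two subsequences satisfy $z_{n_j}\weak p$ and $z_{k_j}\weak q\in Z$, then
\[
\|z_{k_j}-p\|^2-\|z_{n_j}-p\|^2\to2\|p-q\|^2.
\]
\end{enumerate}
\end{lem}

\begin{proof}
\eqref{b1}: Set $t(\gamma)=\|z_n-x_n(\gamma)\|$. Since $(z_n-x_n(\gamma))/\gamma-Bz_n\in Ax_n(\gamma)$, monotonicity and the Cauchy--Schwarz inequality give
\[
\big(t(\gamma)-t(\gamma')\big)\big(t(\gamma)/\gamma-t(\gamma')/\gamma'\big)\le0.
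\]
Thus $t(\gamma)$ is nondecreasing and $t(\gamma)/\gamma$ is nonincreasing in $\gamma$.

If $t(\bar\gamma)=0$, then $\bar\gamma$ satisfies \eqref{e:test}. Otherwise $t(\gamma)/\gamma$ is bounded away from $0$ on $\Gamma$. By \ref{F3} and the nonexpansiveness of resolvents, $x_n(\gamma)\to p:=P_{\overline{\dom}A}z_n$ as $\gamma\downarrow0$. If $p=z_n$, then $B_3x_n(\gamma)\to B_3z_n$. If $p\neq z_n$, then $t(\gamma)/\gamma\to+\infty$, while $B_3x_n(\gamma)$ stays bounded by \eqref{e:H}. In both cases \eqref{e:test} holds for small $\gamma$.

Finally, $d_n\le t(\gamma_n/\sigma)\le d_n/\sigma$, and either $\gamma_n=\bar\gamma$ or $\gamma_n/\sigma$ violates \eqref{e:test}. This gives \eqref{e:rej}.

\eqref{b2}: The formula for $z_{n+1}$ and the inclusion $g_n-B_1z_n\in(A+B_2+B_3)x_n$ follow from the definitions. Hence $u_n\in Tx_n$. By \eqref{e:test},
\[
\|z_n-\gamma_ng_n-x_n\|\le(L\bar\gamma+\theta)d_n\le d_n.
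\]
Therefore $\|g_n\|\le2r_n$ and, since $\gamma_n<2\beta$, $\|u_n\|\le2r_n+d_n/\beta\le4r_n$. For $(y,v)\in\gra T$, the monotonicity of $A+B_2+B_3$ yields
\[
\scal{g_n-v}{x_n-y}\ge\scal{B_1z_n-B_1y}{x_n-y}
\ge\beta\|B_1z_n-B_1y\|^2-d_n\|B_1z_n-B_1y\|\ge-\frac{d_n^2}{4\beta},
\]
which is \eqref{e:enl}. Inequality \eqref{e:fejer} follows from the nonexpansiveness of $P_X$ and the identity
\[
\|z_n-\gamma_ng_n-y\|^2=\|z_n-y\|^2-2\gamma_n\scal{g_n}{x_n-y}-d_n^2+\|z_n-\gamma_ng_n-x_n\|^2.
\]

\eqref{b3}: For $z\in Z$, \eqref{e:enl} gives $a_n(z)\ge0$, so the first two claims follow from \eqref{e:fejer}. In the last claim we have $q\in X$, $x_{k_j}\weak q$, and $u_{k_j}\to0$, so \ref{F1} applies.

\eqref{b4}: If $z_{k_j}\to q$, then $q\in X$ and $\tilde x_{k_j}\to q$. The continuity of $B_3$ and \eqref{e:rej} give $r_{k_j}\to0$. We conclude by \eqref{b3}.

\eqref{b5}: The expression equals $\|z_{k_j}-q\|^2-\|z_{n_j}-q\|^2+2\scal{z_{k_j}-z_{n_j}}{q-p}$, and $(\|z_n-q\|)$ converges.
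\end{proof}

To control the projection onto $X$, we use the qualification condition
\begin{equation}\label{e:Q}\tag{Q}
\dom A\subset X\qquad\text{or}\qquad0\in\sri(\dom A-X).
\end{equation}
It holds, for instance, if $\dom A\cap\inte X\neq\varnothing$ or $X\cap\inte\dom A\neq\varnothing$. From now on, we fix $z^*\in Z$ and set
\[
R=\|z_0-z^*\|\quad\text{and}\quad M=T+N_X.
\]

\begin{lem}\label{l:Q}
Suppose that \eqref{e:Q} holds. Then $M$ is maximally monotone, and $M=T$ if $\dom A\subset X$. Moreover, there is $\kappa>0$ with the following property. If $(y,s)\in\gra M$ and $\|y-z^*\|\le R$, then
\begin{equation}\label{e:dec}
s=v+w\quad\text{for some }v\in Ty\text{ and }w\in N_Xy\text{ with }\|v\|\le\kappa(1+\|s\|).
\end{equation}
\end{lem}

\begin{proof}
If $\dom A\subset X$, then $\gra T\subset\gra M$. Hence $M=T$ by maximality, and we take $w=0$.

Otherwise, $V=\bigcup_{\lambda>0}\lambda(X-\dom A)$ is a closed subspace, and $M$ is maximally monotone by \ref{F2}. Consider all triples $(y,v,w)$ with $\|y-z^*\|\le R$, $v\in Ty$, and $w\in N_Xy$, and write $s=v+w$. For fixed $b\in X$ and $(a,a^*)\in\gra T$,
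\[
\scal{w}{b-a}\le\scal{w}{y-a}=\scal{s-v}{y-a}\le\scal{s-a^*}{y-a}\le C(1+\|s\|),
\]
where $C$ does not depend on the triple. By the uniform boundedness principle in $V$, the vectors $P_Vw/(1+\|s\|)$ form a bounded set. Since $X-y\subset V$, we have $P_Vw\in N_Xy$. Since $y-\dom A\subset V$, the maximality of $T$ gives $s-P_Vw=v+P_{V^\perp}w\in Ty$. This is the required decomposition.
\end{proof}

Under \eqref{e:Q}, we call $(y_k)_{k\ge m}$ a \emph{proximal sequence} if $\|y_m-z^*\|\le R$ and
\[
y_{k+1}=J_{\gamma_kM}y_k\qquad(k\ge m),
\]
where the $\gamma_k$ are the step-sizes of Algorithm~\ref{a:1}. Set $s_{k+1}=(y_k-y_{k+1})/\gamma_k\in My_{k+1}$. For every $a\in\HH$,
\begin{equation}\label{e:pp}
\|y_k-a\|^2=\|y_{k+1}-a\|^2+2\gamma_k\scal{s_{k+1}}{y_{k+1}-a}+\|y_k-y_{k+1}\|^2.
\end{equation}
Taking $a=z^*$, we obtain
\begin{equation}\label{e:pp2}
\|y_k-z^*\|\le R,\qquad\sum_{k\ge m}\|y_k-y_{k+1}\|^2\le R^2,\qquad
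\sum_{k\ge m}\gamma_k\scal{s_{k+1}}{y_{k+1}-z^*}\le R^2.
\end{equation}
Monotonicity also gives
\begin{equation}\label{e:yos}
(\forall(y,s)\in\gra M)(\forall\gamma>0)\quad\|y-J_{\gamma M}y\|\le\gamma\|s\|.
\end{equation}
Hence $(\|s_k\|)$ is nonincreasing and
\begin{equation}\label{e:lip}
\|y_{k+1}-y_k\|\le\gamma_k\|s_{m+1}\|\qquad(k\ge m).
\end{equation}
The next lemma is the key estimate.

\begin{lem}\label{l:shadow}
Suppose that \eqref{e:Q} holds.
\begin{enumerate}
\item\label{s1} There is $K>0$ such that, for every proximal sequence $(y_k)_{k\ge m}$ and every $n\ge m$,
\begin{equation}\label{e:shadow}
\|z_n-y_n\|^2\le\|z_m-y_m\|^2+K\Big(\sqrt{\Delta_m}+\sum_{k=m}^{n-1}\gamma_kd_k\Big).
\end{equation}
\item\label{s2} If $\sum\gamma_k<+\infty$, then $(z_n)$ converges strongly to a point in $Z$.
\item\label{s3} If $\sum\gamma_kd_k<+\infty$ and the weak cluster points of every proximal sequence are in $Z$, then $(z_n)$ converges weakly to a point in $Z$.
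\end{enumerate}
\end{lem}

\begin{proof}
\eqref{s1}: Fix $k\ge m$, decompose $s_{k+1}=v+w$ as in \eqref{e:dec}, and set $\nu=z_k-\gamma_kg_k-z_{k+1}\in N_Xz_{k+1}$. Then
\[
z_k-y_k=(z_{k+1}-y_{k+1})+\gamma_k(g_k-v)+(\nu-\gamma_kw),
\]
and $\scal{\nu-\gamma_kw}{z_{k+1}-y_{k+1}}\ge0$ by the monotonicity of $N_X$. Since $z_k\in X$, we have $\|z_{k+1}-z_k\|\le\gamma_k\|g_k\|\le2d_k$, and so $\|z_{k+1}-x_k\|\le3d_k$. Using \eqref{e:enl}, we obtain
\begin{align*}
\|z_{k+1}-y_{k+1}\|^2-\|z_k-y_k\|^2
&\le-2\gamma_k\scal{g_k-v}{z_{k+1}-y_{k+1}}\\
&=-2\gamma_k\scal{g_k-v}{x_k-y_{k+1}}-2\gamma_k\scal{g_k-v}{z_{k+1}-x_k}\\
&\le d_k^2+6d_k(2d_k+\gamma_k\|v\|)\\
&\le13d_k^2+6\kappa d_k\big(\gamma_k+\|y_k-y_{k+1}\|\big).
\end{align*}
By \eqref{e:pp2}, $\sum_{k\ge m}d_k\|y_k-y_{k+1}\|\le R\sqrt{\Delta_m}$. Summation gives \eqref{e:shadow} with $K=13\sqrt{\Delta_0}+6\kappa(R+1)$.

\eqref{s2} and \eqref{s3}: In both cases $\sum\gamma_kd_k<+\infty$. Let $(y_k^m)_{k\ge m}$ be the proximal sequence with $y_m^m=z_m$. By \eqref{e:shadow},
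\[
\epsilon_m:=\sup_{n\ge m}\|z_n-y_n^m\|\to0\quad\text{as }m\to\infty.
\]
In case \eqref{s2}, each $(y_k^m)_k$ is a Cauchy sequence by \eqref{e:lip}. Hence so is $(z_n)$, and Lemma~\ref{l:basic}\eqref{b4} applies.

In case \eqref{s3}, let $z_{n_j}\weak p$. Any weak cluster point $p_m$ of $(y^m_{n_j})_j$ is in $Z$ and satisfies $\|p-p_m\|\le\epsilon_m$. Since $Z$ is closed, $p\in Z$, and \ref{F5} applies.
\end{proof}

We average the iterates, restarting the average each time the residual $r_n$ has been halved. Thus $m_0=0$ and
\begin{equation}\label{e:avg}
m_n=\begin{cases}n,&\text{if }r_n\le r_{m_{n-1}}/2;\\ m_{n-1},&\text{otherwise},\end{cases}
\qquad\qquad
\bar z_n=\frac{\sum_{k=m_n}^n\gamma_kz_k}{\sum_{k=m_n}^n\gamma_k}.
\end{equation}
The averages are not fed back into the algorithm. The following is our main result.

\begin{teo}\label{t:main}
Consider Algorithm~\ref{a:1} and suppose that \eqref{e:Q} holds. Then exactly one of the following occurs:
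\begin{enumerate}[label=\textup{(\Roman*)}]
\item\label{I} $\liminf r_n=0$, and $(z_n)$ converges weakly to a solution to Problem~\ref{p:1}.
\item\label{II} $\inf r_n>0$, $(\gamma_n)\in\ell^2\setminus\ell^1$, and $(z_n)$ has no strong cluster point.
\end{enumerate}
Moreover, the following hold.
\begin{enumerate}
\item\label{m1} $(\bar z_n)$ always converges weakly to a zero of $T+N_X$. The limit solves Problem~\ref{p:1} if $\dom A\subset X$ or $Z\cap\inte X\ne\varnothing$.
\item\label{m2} If $(\gamma_n)\notin\ell^2\setminus\ell^1$, then $(z_n)$ converges weakly to a solution. The convergence is strong if $(\gamma_n)\in\ell^1$.
\item\label{m3} If $T$ is demipositive at some point of $Z$, then $(z_n)$ converges weakly to a solution.
\end{enumerate}
\end{teo}

\begin{proof}
If $d_n=0$ for some $n$, then $z_n\in Z$. In that case $z_k=z_n$, $r_k=0$, and $m_k=k$ for all $k\ge n$, and every claim is clear. We therefore assume that $d_n>0$ for all $n$.

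Let $(y,s)\in\gra M$, with $s=v+w$, $v\in Ty$, and $w\in N_Xy$. Since $\scal{w}{z_k-y}\le0$, \eqref{e:enl} and \eqref{e:fejer} give
\begin{equation}\label{e:fejM}
\|z_{k+1}-y\|^2\le\|z_k-y\|^2-2\gamma_k\scal{s}{z_k-y}+2\|v\|\gamma_kd_k.
\end{equation}

\emph{Step 1: if $\liminf r_n=0$, then $z_n-J_Mz_n\to0$.}
Fix $\eta>0$. For large $n$, let $m=m(n)$ be the largest index $m\le n$ with $r_m\le\eta$. Then $m(n)\to\infty$, and $\gamma_k<d_k/\eta$ for $m<k\le n$. Hence
\begin{equation}\label{e:small}
\sum_{k=m}^{n-1}\gamma_kd_k\le\bar\gamma d_m+\frac{\Delta_m}{\eta}\to0\quad\text{as }n\to\infty.
\end{equation}
Set $y_m=J_Mz_m$ and $s=z_m-y_m\in My_m$. By firm nonexpansiveness, $\|y_m-z^*\|\le R$ and $\|s\|\le R$. Decompose $s=v+w$ as in \eqref{e:dec}. Since $z_m\in X$ and $u_m\in Tx_m$,
\[
\|s\|^2\le\scal{v}{z_m-y_m}\le\|v\|d_m+\scal{u_m}{x_m-y_m}\le\kappa(1+R)d_m+4\eta(d_m+R).
\]
Let $(y_k)_{k\ge m}$ be the proximal sequence starting at $y_m$. Repeated use of \eqref{e:yos} gives $\|y_n-J_My_n\|\le\|s\|$. As $\id-J_M$ is nonexpansive,
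\[
\|z_n-J_Mz_n\|\le\|z_n-y_n\|+\|s\|.
\]
By \eqref{e:shadow} and \eqref{e:small}, $\|z_n-y_n\|^2\le\|s\|^2+o(1)$. Therefore $\limsup\|z_n-J_Mz_n\|\le4\sqrt{\eta R}$, and $\eta$ is arbitrary.

\emph{Step 2: if $\liminf r_n=0$, then \ref{I} holds.}
Let $z_{n_j}\weak p$. By Step~1 and \ref{F1}, $0\in Mp$. Choose $v\in Tp$ with $-v\in N_Xp$. Let $k_j$ be the first $k\ge n_j$ with $r_k\le\sqrt{\Delta_{n_j}}$. For $n_j\le k<k_j$ we have $\gamma_k<d_k/\sqrt{\Delta_{n_j}}$. Hence \eqref{e:fejM} with $(y,s)=(p,0)$ gives
\[
\|z_{k_j}-p\|^2-\|z_{n_j}-p\|^2\le2\|v\|\sum_{k=n_j}^{k_j-1}\gamma_kd_k\le2\|v\|\sqrt{\Delta_{n_j}}\to0.
\]
Passing to a subsequence, $z_{k_j}\weak q$, and $q\in Z$ because $r_{k_j}\to0$. Lemma~\ref{l:basic}\eqref{b5} yields $p=q\in Z$. We conclude by \ref{F5}.

\emph{Step 3: if $\liminf r_n>0$, then \ref{II} holds.}
Here $r:=\inf r_n>0$ and $\gamma_n\le d_n/r$. Thus
\begin{equation}\label{e:II}
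\sum\gamma_n^2<+\infty\quad\text{and}\quad\sum\gamma_nd_n<+\infty.
\end{equation}
There is no strong cluster point by Lemma~\ref{l:basic}\eqref{b4}. Hence $\sum\gamma_n=+\infty$ by Lemma~\ref{l:shadow}\eqref{s2}. This proves the alternative and, with Lemma~\ref{l:shadow}\eqref{s2}, assertion \eqref{m2}.

\eqref{m1}: In case \ref{I} we have $m_n\to\infty$, so $(\bar z_n)$ has the same weak limit as $(z_n)$.

In case \ref{II}, $(m_n)$ is eventually equal to some $m$. Sum \eqref{e:fejM} from $m$ to $n$ and divide by $\sum_{k=m}^n\gamma_k$, which tends to $+\infty$. By \eqref{e:II}, every weak cluster point $p$ of $(\bar z_n)$ satisfies $\scal{s}{p-y}\le0$ for all $(y,s)\in\gra M$. Hence $p\in\zer M$ by maximality. Next, \eqref{e:fejM} with $s=0$ and \eqref{e:II} show that $(\|z_k-y\|)$ converges for every $y\in\zer M$. If $p$ and $p'$ are weak cluster points of $(\bar z_n)$, it follows that $(\scal{z_k}{p-p'})$ converges. Then so does $(\scal{\bar z_n}{p-p'})$, which forces $p=p'$. Thus $(\bar z_n)$ converges weakly to some $p\in\zer M$.

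If $\dom A\subset X$, then $\zer M=\zer T=Z$. Suppose instead that $z\in Z\cap\inte X$, and take $v\in Tp$ with $-v\in N_Xp$. The affine function $\scal{v}{\cdot-p}$ is nonnegative on $X$ and, by monotonicity, nonpositive at the interior point $z$. Hence $v=0$ and $p\in Z$.

\eqref{m3}: We may assume that \ref{II} holds and that $T$ is demipositive at $z^*$. Let $(y_k)$ be a proximal sequence, and decompose $s_k=v_k+w_k$ as in \eqref{e:dec}. Then $(v_k)$ is bounded and
\[
0\le\scal{v_k}{y_k-z^*}\le\scal{s_k}{y_k-z^*}.
\]
By \eqref{e:pp2}, Lemma~\ref{l:seq}, \eqref{e:lip}, and $\gamma_k\to0$, there are indices $k(n)\ge n$ such that
\[
\scal{v_{k(n)+1}}{y_{k(n)+1}-z^*}\to0\quad\text{and}\quad y_{k(n)+1}-y_n\to0.
\]
By demipositivity, every weak cluster point of $(y_n)$ is in $X\cap\zer T$. The claim follows from \eqref{e:II} and Lemma~\ref{l:shadow}\eqref{s3}.
\end{proof}

We next run the same algorithm on an equivalent problem in $\HH\times\HH$. The iterates then converge without averaging and without any condition on $X$.

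\begin{teo}\label{t:prod}
In Problem~\ref{p:1}, suppose that $B_3$ is defined and continuous on a closed convex set $Y\supset\dom A$. Take $\bar\gamma$, $\sigma$, and $\theta$ as in Algorithm~\ref{a:1}, and take $\mu>0$ with $\chi+\bar\gamma\mu/2<1$. Given $(z_0,w_0)\in Y\times\HH$, iterate
\begin{equation}\label{e:prod}
(\forall n\in\N)\quad
\left\lfloor
\begin{array}{l}
c_n=P_X\big((z_n+w_n)/2\big)\\
x_n=J_{\gamma_nA}\big(z_n-\gamma_n(Bz_n+\mu(z_n-c_n))\big)\\
w_{n+1}=w_n-\gamma_n\mu(w_n-c_n)\\
z_{n+1}=P_Y\big(x_n+\gamma_n(B_2+B_3)z_n-\gamma_n(B_2+B_3)x_n\big),
\end{array}\right.
\end{equation}
where $\gamma_n$ is the largest element of $\Gamma$ for which the resulting $x_n$ and $w_{n+1}$ satisfy
\[
\gamma_n^2\|B_3z_n-B_3x_n\|^2\le\theta^2\big(\|z_n-x_n\|^2+\|w_n-w_{n+1}\|^2\big).
\]
Then the line search terminates, and $(z_n)$ and $(w_n)$ converge weakly to the same solution to Problem~\ref{p:1}.
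\end{teo}

\begin{proof}
Set $D=\{(x,x)\mid x\in X\}$, so that $P_D(z_n,w_n)=(c_n,c_n)$. Define $\bm X=Y\times\HH$ and
\begin{gather*}
\bm A(z,w)=Az\times\{0\},\qquad\bm B_1(z,w)=(B_1z,0)+\mu(\id-P_D)(z,w),\\
\bm B_2(z,w)=(B_2z,0),\qquad\bm B_3(z,w)=(B_3z,0).
\end{gather*}
Since $\id-P_D$ is $1$-cocoercive, $\bm B_1$ is $(\beta^{-1}+\mu)^{-1}$-cocoercive. Let $\bm T$ be the sum of the four operators, and set $\bm z^*=(z^*,z^*)$. Then
\begin{equation}\label{e:damp}
(\forall(\bm y,\bm s)\in\gra\bm T)\quad\scal{\bm s}{\bm y-\bm z^*}\ge\mu\dist(\bm y,D)^2.
\end{equation}
Consequently $\zer\bm T=\{(z,z)\mid z\in Z\}$. These data form an instance of Problem~\ref{p:1} with $\dom\bm A\subset\bm X$, and \eqref{e:prod} is Algorithm~\ref{a:1} for this instance. By Theorem~\ref{t:main}, we may assume that \ref{II} holds. By \eqref{e:II} and Lemma~\ref{l:shadow}\eqref{s3}, it suffices to show that the weak cluster points of any proximal sequence $\bm y_k=(y_k,y_k')$ for $\bm T$ are zeros of $\bm T$.

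Set $\delta_k=\dist(\bm y_k,D)$. By \eqref{e:pp2} and \eqref{e:damp}, $\sum\gamma_k\delta_{k+1}^2<+\infty$. Lemma~\ref{l:seq} and \eqref{e:lip} give indices $k(n)$ with $\delta_{k(n)+1}\to0$ and $\bm y_{k(n)+1}-\bm y_n\to0$. Hence $\delta_n\to0$. The form of the second component of $\bm T$ and the definition of $D$ give
\[
\|y'_{k+1}-y'_k\|\le\mu\gamma_k\delta_{k+1}\quad\text{and}\quad\|y_k-y_k'\|\le\sqrt2\,\delta_k.
\]
Let $N=N(n)$ be the first index with $\sum_{k=n}^{N-1}\gamma_k\ge1$. This sum is at most $1+\bar\gamma$, so the last display yields $\max_{n\le k\le N}\|\bm y_k-\bm y_n\|\to0$. For $(\bm a,\bm b)\in\gra\bm T$, \eqref{e:pp} and monotonicity now give
\[
2\sum_{k=n}^{N-1}\gamma_k\scal{\bm b}{\bm y_{k+1}-\bm a}\le\|\bm y_n-\bm a\|^2-\|\bm y_N-\bm a\|^2\to0.
\]
Thus $\limsup\scal{\bm b}{\bm y_n-\bm a}\le0$. By maximality, every weak cluster point of $(\bm y_n)$ is a zero of $\bm T$.
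\end{proof}

In the setting $X\subset\dom A$ of \cite{Tseng,BD}, a Baire category argument gives two of the conclusions of Theorem~\ref{t:main} without \eqref{e:Q}.

\begin{prop}\label{p:baire}
Consider Algorithm~\ref{a:1} with $X\subset\dom A$. If $\sum\gamma_n<+\infty$, then $(z_n)$ converges strongly to a solution. If $T=\partial f$ for some $f\in\Gamma_0(\HH)$, then $(z_n)$ always converges weakly to a solution.
\end{prop}

\begin{proof}
Suppose that $\sum\gamma_n<+\infty$. The sets $\{y\in X\mid(\exists v\in Ty)\ \|v\|\le N\}$, $N\in\N$, cover $X$ and are closed by \ref{F1}. Hence one of them contains $U\cap X$, where $U$ is an open ball centered at some $\bar y\in X$. By \eqref{e:enl} and \eqref{e:fejer}, there is $C>0$ such that
\[
(\forall y\in U\cap X)(\forall n\ge m)\quad\|z_n-y\|^2-\|z_m-y\|^2\le C\sum_{k\ge m}\gamma_k.
\]
In particular, $(\|z_n-\bar y\|)$ converges. Choose $\delta\in\left]0,1\right[$ such that $y=(1-\delta)\bar y+\delta z_m\in U$ for every $m$. The left-hand side above is affine in $y$, so
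\[
\delta\|z_n-z_m\|^2+(1-\delta)\big(\|z_n-\bar y\|^2-\|z_m-\bar y\|^2\big)\le C\sum_{k\ge m}\gamma_k.
\]
Thus $(z_n)$ is a Cauchy sequence, and Lemma~\ref{l:basic}\eqref{b4} applies.

Now let $T=\partial f$ and $\sum\gamma_n=+\infty$, and let $z_{n_j}\weak p$. By \eqref{e:fejer}, $\sum\gamma_ka_k(z^*)<+\infty$. Lemma~\ref{l:seq} gives $k_j\ge n_j$ with $a_{k_j}(z^*)\to0$ and $\sum_{n_j\le k<k_j}\gamma_k\to0$. We have
\[
f(x_{k_j})-f(z^*)\le\scal{u_{k_j}}{x_{k_j}-z^*}\le a_{k_j}(z^*)+\beta^{-1}d_{k_j}\|x_{k_j}-z^*\|\to0.
\]
By weak lower semicontinuity, a subsequence satisfies $z_{k_j}\weak q\in Z$. Since $p\in X\subset\dom T$, \eqref{e:enl} and \eqref{e:fejer} give $\limsup(\|z_{k_j}-p\|^2-\|z_{n_j}-p\|^2)\le0$. Hence $p=q$ by Lemma~\ref{l:basic}\eqref{b5}, and \ref{F5} applies.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item Each of the hypotheses \ref{old1} and \ref{old2} implies $r_n\to0$. For \ref{old1} this follows from $d_n\to0$. For \ref{old2} it follows from \eqref{e:rej}, applied along weakly convergent subsequences. Lemma~\ref{l:basic}\eqref{b3} and \ref{F5} then give \cite[Theorem~3.4]{BR}, without \eqref{e:Q}. Thus that theorem concerns only runs with $r_n\to0$, whereas Theorem~\ref{t:main} describes all runs under \eqref{e:Q}.
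\item Hypothesis \ref{old2} implies that $B_3$ is continuous on $Y=\overline{\mathrm{conv}}(\dom A\cup X)$, which is all that Theorem~\ref{t:prod} needs. Like Algorithm~\ref{a:1}, recurrence \eqref{e:prod} evaluates $B_1$ once and $B_2$ twice per iteration, and each trial step uses only $J_{\gamma A}$ and $B_3$. The extra cost is the vector $w_n$ and the projection $P_Y$, which disappears if $Y=\HH$.
\item If $X$ is boundedly compact, Lemma~\ref{l:basic}\eqref{b4} gives strong convergence without \eqref{e:Q}, \ref{old1}, or \ref{old2}.
\end{enumerate}
\end{remark}

\section{Application to Convex Optimization with Nonlinear Constraints}\label{s:4}

In \cite[Section~4]{BR}, either \ref{old1} is assumed or the gradients of the constraints are bounded and uniformly continuous on weakly compact sets. For real-valued constraints, continuous differentiability is enough.

\begin{pro}\label{p:opt}
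Let $\GG$ be a real Hilbert space, let $f\in\Gamma_0(\HH)$ and $g\in\Gamma_0(\GG)$, and let $U\colon\HH\to\GG$ be linear and bounded. Let $h\colon\HH\to\R$ be convex with a $\beta^{-1}$-Lipschitzian gradient. Let $e=(e_1,\dots,e_p)$, where each $e_i\colon\HH\to\R$ is convex and of class $C^1$. Consider
\[
\min\big\{f(x)+g(Ux)+h(x)\ \big|\ e_1(x)\le0,\dots,e_p(x)\le0\big\}.
\]
On $\HH\times\GG\times\R^p$, set $X=\HH\times\GG\times\R_+^p$ and
\begin{align*}
A(x,u,v)&=\partial f(x)\times\partial g^*(u)\times N_{\R^p_+}v,&B_1(x,u,v)&=(\nabla h(x),0,0),\\
B_2(x,u,v)&=(U^*u,-Ux,0),&B_3(x,u,v)&=\Big(\sum_{i=1}^pv_i\nabla e_i(x),0,-e(x)\Big).
\end{align*}
We assume that there is a Kuhn--Tucker point, that is, a zero of $A+B_1+B_2+B_3$.
\end{pro}

\begin{prop}
For the data of Problem~\ref{p:opt}, with $L=\|U\|$, the averages \eqref{e:avg} of Algorithm~\ref{a:1} converge weakly to a Kuhn--Tucker point. So do the iterates of \eqref{e:prod} with $Y=X$. In both cases the first component converges weakly to a minimizer.
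\end{prop}

\begin{proof}
The operator $A$ is maximally monotone, $B_1$ is $\beta$-cocoercive \cite[Corollary~18.17]{BC}, and $B_2$ is skew with norm $\|U\|$. The operator $B_3$ is continuous, and it is monotone on $X$ by the gradient inequality for each $e_i$. Since $\dom A\subset X$, we have $A+B_3=A+(B_3+N_X)$. This operator is maximally monotone by \ref{F4} and \ref{F2}, because $\dom A\cap\inte X\neq\varnothing$. Hence Theorem~\ref{t:main}\eqref{m1} and Theorem~\ref{t:prod} apply. The Kuhn--Tucker conditions are sufficient for optimality.
\end{proof}

\section{Counterexamples}\label{s:5}

In this section $B_1=B_2=0$, so Algorithm~\ref{a:1} is Tseng's method. The parameters $\bar\gamma>0$ and $\sigma,\theta\in\left]0,1\right[$ are arbitrary, and all the spaces are separable.

\begin{teo}\label{t:counter}
There are instances of Problem~\ref{p:1} satisfying \eqref{e:H}, and starting points for Algorithm~\ref{a:1}, of each of the following kinds.
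\begin{enumerate}
\item\label{c1} $A=0$, $X=\HH$, $B_3\colon\HH\to\HH$ is monotone and of class $C^\infty$, and $(z_n)$ does not converge weakly.
\item\label{c2} $A=0$, $X$ is a closed hyperplane, $B_3\colon\HH\to\HH$ is monotone and of class $C^\infty$, and $(z_n)$ and $(\bar z_n)$ converge weakly to a point which is not a solution.
\item\label{c3} $A=N_X$, the step-sizes are any prescribed sequence in $\Gamma$ belonging to $\ell^2\setminus\ell^1$, and $(z_n)$ does not converge weakly.
\item\label{c4} The step-sizes are any prescribed summable sequence in $\Gamma$, and no weak cluster point of $(z_n)$ is a solution.
\end{enumerate}
\end{teo}

Examples \eqref{c1} and \eqref{c2} satisfy every hypothesis of \cite[Theorem~3.4]{BR} except \ref{old1} and \ref{old2}. Example \eqref{c2} shows that, under \eqref{e:Q} alone, the limit in Theorem~\ref{t:main}\eqref{m1} need not be in $Z$. By \eqref{c3} and Theorem~\ref{t:main}\eqref{m2}, a sequence of step-sizes in $\Gamma$ guarantees weak convergence under \eqref{e:Q} if and only if it is not in $\ell^2\setminus\ell^1$. By \eqref{c4}, condition \eqref{e:Q} cannot be deleted from Theorem~\ref{t:main}.

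All four examples start from a linear operator and prescribed step-sizes. We then add a monotone perturbation which vanishes along the trajectory and makes the line search reject every larger step.

\begin{lem}\label{l:force}
Let $X$ and $Y$ be closed convex sets containing $0$. Let $S$ be a bounded linear monotone operator with $\bar\gamma\|S\|\le\theta$, let $(\gamma_n)$ be a sequence in $\Gamma$, and let $z_0\in X$. Define
\begin{equation}\label{e:free}
x_n(\gamma)=P_Y(z_n-\gamma Sz_n),\qquad x_n=x_n(\gamma_n),\qquad z_{n+1}=P_X\big(x_n+\gamma_nS(z_n-x_n)\big).
\end{equation}
Suppose that there are continuous affine functions $h_n\colon\HH\to\R$ such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{fa} $h_n\le0$ at $0$ and at all the points $z_k$ and $x_k$;
\item\label{fb} $h_n(x_n(\gamma))>0$ for every $\gamma\in\Gamma$ with $\gamma>\gamma_n$;
\item\label{fc} every point of $X\cup Y$ has a neighborhood in $X\cup Y$ on which $h_n\le0$ for all large $n$.
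\end{enumerate}
Set $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ for $t\le0$. Then there are $\lambda_n>0$ such that
\[
A=N_Y,\qquad B_3\colon X\cup Y\to\HH\colon x\mapsto Sx+\sum_{k\in\N}\lambda_k\psi(h_k(x))\nabla h_k
\]
define an instance of Problem~\ref{p:1} satisfying \eqref{e:H}, for which Algorithm~\ref{a:1} generates $(\gamma_n)$ and $(z_n)$. If $Y=\HH$, then $B_3$ is monotone and of class $C^\infty$ on $\HH$.
\end{lem}

\begin{proof}
By \ref{fc}, $B_3$ is locally a finite sum of smooth monotone operators. Hence $N_Y+B_3$ is maximally monotone by \ref{F4}, and \eqref{e:H} holds because $\dom A=Y$ is closed. By \ref{fa}, $B_3$ agrees with $S$ at $0$, $z_n$, and $x_n$. Thus $0\in Z$, the trial points at $z_n$ are those of \eqref{e:free}, and $\gamma_n$ satisfies \eqref{e:test}.

Let $\gamma\in\Gamma$ with $\gamma>\gamma_n$, and set $x=x_n(\gamma)$. By \ref{fa}, every term of the following sum is nonnegative:
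\[
\scal{B_3x-B_3z_n}{x-z_n}\ge\sum_k\lambda_k\psi(h_k(x))\big(h_k(x)-h_k(z_n)\big)\ge\lambda_n\psi(h_n(x))h_n(x).
\]
There are finitely many such $\gamma$. By \ref{fb}, we can choose $\lambda_n$ so that the last term exceeds $\theta\|x-z_n\|^2/\gamma$ for each of them. They then violate \eqref{e:test} by the Cauchy--Schwarz inequality. The result follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:counter}]
Set $c=\theta/(2\bar\gamma)$, $\alpha_n=c\gamma_n<1/2$, and $t_n=\sum_{k<n}\alpha_k$. Regard $\mathbb C$ and $\mathcal L=L^2([0,1];\mathbb C)$ as real Hilbert spaces, and let $\omega$ denote the variable in $[0,1]$. On $\mathbb C\times\mathcal L$, consider the skew operator
\[
S_0(\zeta,\xi)=(\ii c\zeta,\ii c\omega\xi).
\]
Without projections, and starting from $(1,1)$, recurrence \eqref{e:free} gives $z_n=(\zeta_n,\xi_n)$, where
\[
\xi_n=\prod_{k<n}(1-\ii\alpha_k\omega-\alpha_k^2\omega^2)\quad\text{and}\quad\zeta_n=\xi_n(1).
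\]
The second component of $x_n$ is $\xi_n'=(1-\ii\alpha_n\omega)\xi_n$. For $a\in[0,1/2]$,
\begin{equation}\label{e:factor}
|1-\ii a-a^2|^2=\frac{1+a^6}{1+a^2}\le1\quad\text{and}\quad|1-\ii a-a^2-e^{-\ii a}|\le2a^2.
\end{equation}

Suppose that $(\gamma_n)\in\ell^2\setminus\ell^1$. By \eqref{e:factor},
\begin{equation}\label{e:close}
|\xi_n-e^{-\ii\omega t_n}|\le2\sum_k\alpha_k^2,
\end{equation}
and $e^{\ii\omega t_n}\xi_n$ converges uniformly to a continuous function without zeros. Since $t_n\to+\infty$, the Riemann--Lebesgue lemma gives
\begin{equation}\label{e:clock}
\xi_n\weak0,\qquad\|\xi_n\|\le1,\qquad b:=\tfrac12\inf_n\|\xi_n\|^2>0.
\end{equation}
Since also $t_{n+1}-t_n\to0$, the cluster points of $(\zeta_n)$ fill a circle of positive radius. In every example below, the first component of $T$ is $\ii c\zeta$. Hence every solution has $\zeta=0$.

\smallskip
\eqref{c1}: Take $X=Y=\HH=\mathbb C\times\mathcal L$ and $S=S_0$. Let $(\gamma_n)$ consist of consecutive blocks indexed by $j\ge j_0$, where block $j$ repeats the value $\bar\gamma\sigma^j$ exactly $\lceil1/(c\bar\gamma\sigma^j)\rceil$ times. The sum of the $\alpha_k$ over a block lies in $[1,2]$. Hence $(\gamma_n)\in\ell^2\setminus\ell^1$ and $\sum\alpha_k^2\le2\alpha_0/(1-\sigma)$. We will take $j_0$ large, and in particular $\alpha_0/\sigma\le1/10$.

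Fix $n$, and set
\[
\alpha=\alpha_n/\sigma,\qquad\eta_n=(1-\tfrac32\ii\alpha\omega)\xi_n,\qquad V_n=\alpha^2\|\omega\xi_n\|^2>0.
\]
With $\tau_0=\max\{3\sigma-9/4,\,1/16\}<3/4$, define
\begin{gather*}
W_n(\xi)=\|\xi\|^2-\|\xi_n\|^2-\|\xi-\eta_n\|^2=2\scal{\xi}{\eta_n}-\|\eta_n\|^2-\|\xi_n\|^2,\\
h_n(\zeta,\xi)=W_n(\xi)-\tau_0V_n.
\end{gather*}
We have $h_n(\zeta,\xi)\le2\scal{\xi}{\eta_n}-2b$, and $(\eta_n)$ is bounded and weakly null. This gives \ref{fc} and $h_n(0)\le0$.

The second component of $x_n(\gamma)$ is $(1-\ii\tau\alpha\omega)\xi_n$ with $\tau=\sigma\gamma/\gamma_n$. At this point $W_n$ equals
\[
\big(\tau^2-(\tau-3/2)^2\big)V_n=(3\tau-9/4)V_n.
\]
Taking $\tau\ge1$ gives \ref{fb}, and taking $\tau=\sigma$ gives $h_n(x_n)\le0$. It remains to check \ref{fa} at the other points of the trajectory.

\emph{Later points.} For $m\ge n$ we have $|\xi_m|\le|\xi_n|$, so $W_n(\xi_m)\le0$. For $m>n$, \eqref{e:factor} gives
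\[
|\xi_m'|^2\le(1+\alpha_n^2\omega^2)|\xi_{n+1}|^2=(1+\alpha_n^6\omega^6)|\xi_n|^2.
\]
Hence $W_n(\xi_m')\le\alpha_n^4V_n\le V_n/16$.

\emph{Earlier points.} Let $m<n$, let $\xi\in\{\xi_m,\xi_m'\}$, and set $s=\sum_{m<k<n}\alpha_k$. We show that $W_n(\xi)\le0$.

First suppose that $s<1$. No complete block lies strictly between $m$ and $n$, so $\alpha_k\le\alpha$ for $k\ge m$. For $a\in[0,1/2]$, the number $(1-\ii a-a^2)^{-1}$ has squared modulus in $[1,1+a^2]$ and argument $\arctan(a/(1-a^2))\in[a,4a/3]$. The number $1-\ii a$ has squared modulus $1+a^2$ and argument in $[-a,0]$. Therefore, pointwise in $\omega$, $\xi/\xi_n=\varrho e^{\ii\phi}$ with
\[
1\le\varrho^2\le e^{\omega^2\alpha(2\alpha+s)}\le1+\tfrac98\omega^2\alpha(2\alpha+s)
\quad\text{and}\quad
\omega s\le\phi\le\tfrac43(s+\alpha)<\tfrac\pi2.
\]
Here we used $\alpha\le1/10$. Considering the imaginary part of $(\xi-\eta_n)/\xi_n$ and using $\sin\phi\ge\phi/2$, we obtain
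\[
\frac{|\xi-\eta_n|^2}{|\xi_n|^2}\ge\Big(\varrho\sin\phi+\frac32\alpha\omega\Big)^2\ge\frac{\omega^2(s+3\alpha)^2}{4}\ge\frac98\omega^2\alpha(2\alpha+s)\ge\varrho^2-1.
\]
Multiplying by $|\xi_n|^2$ and integrating gives $W_n(\xi)\le0$.

Now suppose that $s\ge1$, so that $t:=t_n-t_m\ge1$. By \eqref{e:close}, the functions $\xi-e^{-\ii\omega t_m}$, $\xi_n-e^{-\ii\omega t_n}$, and $\eta_n-e^{-\ii\omega t_n}$ are bounded in modulus by $4\alpha_0/(1-\sigma)+2\alpha_0/\sigma$. This bound tends to $0$ as $j_0\to\infty$. Hence, uniformly in $m$ and $n$,
\[
W_n(\xi)=-\int_0^1|1-e^{\ii\omega t}|^2\,d\omega+o(1)=-2\Big(1-\frac{\sin t}{t}\Big)+o(1)\le-2(1-\sin1)+o(1),
\]
which is negative for $j_0$ large.

Thus Lemma~\ref{l:force} applies. Since $(\zeta_n)$ does not converge, $(z_n)$ does not converge weakly.

\smallskip
\eqref{c2}: Use the same data with $X=\R\times\mathcal L$. The second components are unchanged, and $h_n$ depends only on them, so Lemma~\ref{l:force} applies. Now $\zeta_{n+1}=(1-\alpha_n^2)\zeta_n$. Hence $z_n\weak(\zeta_\infty,0)$ with $\zeta_\infty>0$, which is not a solution. Since \eqref{e:Q} holds, we are in case \ref{II} of Theorem~\ref{t:main}. Thus $(m_n)$ is eventually constant and $(\bar z_n)$ has the same weak limit.

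\smallskip
\eqref{c3}: Let $N$ be the right shift on $\ell^2(\N)$, and set
\[
\HH=\mathbb C\times\mathcal L\times\bigoplus_{n\in\N}\ell^2(\N).
\]
Let $S$ act as $S_0$ on the first two factors and as $c(\id-N)$ on each copy of $\ell^2(\N)$. Then $S$ is monotone and $\bar\gamma\|S\|\le\theta$. Set $q_0=(1,0,0,\dots)$ and $z_0=(1,1,(2^{-n}q_0)_n)$. Without projections, the components of $z_k$ and $x_k$ in copy $n$ are $2^{-n}q_k$ and $2^{-n}q_k'$, where
\[
q_k'=(1-\alpha_k)q_k+\alpha_kNq_k,\qquad
q_{k+1}=(1-\alpha_k+\alpha_k^2)q_k+(\alpha_k-2\alpha_k^2)Nq_k+\alpha_k^2N^2q_k.
\]
All the coefficients are positive. Hence $q_k(j)>0$ for $j\le2k$ and $q_k(j)=0$ for $j>2k$. Define
\[
\Lambda_n=\max_{0\le j\le2n+1}\frac{q_{n+1}(j)}{q_{n+1}(j+1)},\qquad
\varphi_n(q)=2^n\,\frac{q(2n+1)-\Lambda_nq(2n+2)}{\alpha_nq_n(2n)}.
\]
The functional $\varphi_n$ vanishes at $q_k$ for $k\le n$ and at $q_k'$ for $k<n$. It is nonpositive at every $N^jq_{n+1}$. It is therefore nonpositive at $q_k$ and $q_k'$ for $k>n$, since these are nonnegative combinations of such vectors. Finally,
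\begin{equation}\label{e:tag}
\varphi_n\big(2^{-n}(q_n-c\gamma(\id-N)q_n)\big)=\gamma/\gamma_n.
\end{equation}
Thus $\varphi_n\le1$ at the components in copy $n$ of all the points $z_k$ and $x_k$. Set
\begin{gather*}
X=Y=\{(\zeta,\xi,(p_n)_n)\in\HH\mid\varphi_n(p_n)\le1/\sigma\text{ for every }n\},\\
h_n(\zeta,\xi,(p_k)_k)=\scal{\xi_n}{\xi}-b+\frac{2}{1-\sigma}\big(\sigma\varphi_n(p_n)-1\big).
\end{gather*}
All the points $z_k$ and $x_k$ lie in $X$, so they also satisfy \eqref{e:free} with the projections. At these points and at $0$ we have $h_n\le2-b-2<0$, which is \ref{fa}. On $X$ we have $h_n\le\scal{\xi_n}{\xi}-b$, so \eqref{e:clock} gives \ref{fc}.

To check \ref{fb}, let $\gamma\ge\gamma_n/\sigma$. The projection $P_Y$ acts separately on each copy. By \eqref{e:tag}, the component $p_n$ of $x_n(\gamma)$ satisfies $\varphi_n(p_n)=1/\sigma$. Hence
\[
h_n(x_n(\gamma))=\scal{\xi_n}{(1-\ii c\gamma\omega)\xi_n}-b=\|\xi_n\|^2-b>0.
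\]
Lemma~\ref{l:force} applies, and again $(\zeta_n)$ does not converge.

\smallskip
\eqref{c4}: Hundal \cite{Hundal} constructs in $\ell^2(\N)$ a closed hyperplane $X_0$ through $0$, a closed convex cone $Y_0$, and a point $\xi_0\in X_0$ such that $\xi_{n+1}=P_{X_0}P_{Y_0}\xi_n$ converges to $0$ weakly but not strongly. After scaling, this sequence satisfies \eqref{e:clock}.

Repeat the construction in \eqref{c3} with the factor $\mathcal L$ replaced by this space. On that factor, take $S=0$, start from $\xi_0$, and impose $\xi\in X_0$ in $X$ and $\xi\in Y_0$ in $Y$. The second component of $x_n(\gamma)$ is then $P_{Y_0}\xi_n$ for every $\gamma$, and
\[
\scal{\xi_n}{P_{Y_0}\xi_n}=\|P_{Y_0}\xi_n\|^2\ge\|\xi_{n+1}\|^2\ge2b.
\]
Thus \ref{fa}, \ref{fb}, and \ref{fc} hold as before, now for any sequence in $\Gamma$. If this sequence is summable, then $(\zeta_n)$ converges to a nonzero limit, so no weak cluster point of $(z_n)$ is a solution.
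\end{proof}

\section{Conclusions}

Under \eqref{e:Q} and continuity of $B_3$, the forward-backward-half-forward method with line search can fail to converge only through step-sizes in $\ell^2\setminus\ell^1$, and every such sequence in $\Gamma$ occurs in a nonconvergent run. The failure is removed by restarted averaging when $\dom A\subset X$. For arbitrary $X$, it is removed by the product space formulation, provided that $B_3$ is continuous on a closed convex set containing $\dom A$. Neither remedy needs uniform continuity or a lower bound on the step-sizes. The results are qualitative, and no rate of convergence is claimed.

\end{document}
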